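\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newcommand{\calG}{{\cal G}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{Short proofs of the covariance and precision formulas for directed acyclic graph auto-regressive (DAGAR) models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DAGAR model of Datta, Banerjee, Hodges and Gao describes spatial dependence by ordering the regions of a map and regressing each random effect on its earlier neighbors. Its theory rests on two results. On a diagonally ordered grid, every variance is one and every neighbor correlation equals the parameter $\rho$. On an arbitrary graph, the precision matrix averaged over all orderings has a closed form. We give simpler, self-contained proofs of both at full strength. The first follows by strengthening the statement until it can be proved one vertex at a time, with one line for the covariance, one for the variance, and no separate treatment of the boundary. The second follows from the expansion of a square and symmetry. The two functions in the closed form obey a linear relation, which replaces the counting of permutations in the original proof.

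\vskip 5mm
\noindent\textbf{Keywords:} Areal data, Directed acyclic graphs, Random orderings, Spatial autoregression, Yule--Walker equations
\end{abstract}

\section{Introduction}\label{sec:intro}

Disease maps are usually smoothed by attaching a Gaussian random effect to each region and letting the effects of adjacent regions be correlated. In the standard conditional and simultaneous autoregressions, the dependence parameter is a poor guide to the correlations it produces \citep{wall04}. This led \citet{dagar} to introduce the directed acyclic graph auto-regressive (DAGAR) model; see \citet{datta21} for a review. They support it with two principal theorems. Their Theorem~3 identifies the parameter $\rho$ with the neighbor correlation on a grid. Their Theorem~4 evaluates the order-free precision matrix on any graph, and underlies their study of sensitivity to the ordering.

The original proof of the grid theorem advances a whole anti-diagonal at a time. It adjoins auxiliary random variables outside the grid to deal with the boundary, and then expands both arguments of each covariance, producing four terms. The original proof of the order-free formula counts three families of permutations, sums over them separately for diagonal and off-diagonal entries, and rewrites one of the resulting sums in terms of another.

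The grid model also has older relatives. Away from the boundary it is a first-order unilateral autoregression, a class studied by \citet{whittle54}, \citet{besag72}, \citet{tory92} and \citet{basu93}. It is classical that the stationary version has geometric correlations at lags whose two coordinates have opposite signs. \citet[Proposition~7]{shklyar24} proves this by integrating the spectral density to find the variance and the covariances along the axes, and then extending these values by induction with the Yule--Walker equations. Another line of work builds unilateral fields from Markov chains \citep{pickard80}. In that spirit, \citet[Section~3.2.1]{casse14} applies an invariance criterion for transition kernels to show that the interior recursion preserves an AR(1) chain on a zigzag.

We give short proofs of both DAGAR theorems, using only the definition of the model. For the grid, we borrow the classical geometric formula as an induction hypothesis and verify it directly on the finite graph, without first establishing stationarity or a Markov property. For the order-free matrix, we draw the ordering at random, a device familiar from the Shapley value \citep{shapley53} and from the probabilistic proof of Tur\'an's theorem \citep{alon08}. The formulas and these general tools are known, and our contribution is the simplification of the arguments. Section~\ref{sec:model} states the results, Section~\ref{sec:ill} illustrates them, and the Appendix contains the proofs.

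\section{Model}\label{sec:model}

\subsection{Autoregression on an ordered graph}\label{sec:def}

Let $\calG$ be a simple undirected graph on $k$ vertices with adjacency matrix $A$. We write $u\sim v$ for adjacency, $n_v$ for the degree of $v$, and $d(u,v)$ for graph distance. Fix $0\le\rho<1$, with the convention $0^0=1$. Given an ordering $\pi$ of the vertices, let $N(v)$ be the set of neighbors of $v$ that precede it, called its \emph{directed neighbors}, and put
\[
r_v=|N(v)|,\qquad a_v=1+(r_v-1)\rho^2>0 .
\]
The DAGAR model with unit scale is the recursion
\begin{equation}\label{eq:model}
w_v=\frac{\rho}{a_v}\sum_{p\in N(v)}w_p+\epsilon_v,
\qquad \var(\epsilon_v)=\frac{1-\rho^2}{a_v},
\end{equation}
where the $\epsilon_v$ are independent centered Gaussian variables. Each $w_u$ is a combination of $\epsilon_u$ and earlier errors. Hence $\cov(w_u,\epsilon_v)=0$ when $u$ precedes $v$, and $\cov(w_v,\epsilon_v)=\var(\epsilon_v)$.

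Let $e_v$ be the $v$th coordinate vector, and let $x_v=(x_{vi})_i$ be the indicator vector of $N(v)$. Then $\epsilon_v=(e_v-\rho x_v/a_v)^\top w$, so the precision matrix of $w$, in a fixed labeling of the vertices, is
\begin{equation}\label{eq:prec}
Q_\pi=\sum_v\frac{a_v}{1-\rho^2}
\Bigl(e_v-\frac{\rho}{a_v}x_v\Bigr)\Bigl(e_v-\frac{\rho}{a_v}x_v\Bigr)^{\!\top}.
\end{equation}

\subsection{Interpretation of $\rho$ on a grid}\label{sec:rho}

The $m_1\times m_2$ grid has vertices $v=(v_1,v_2)$ with $1\le v_1\le m_1$ and $1\le v_2\le m_2$, and distance $d(u,v)=|v_1-u_1|+|v_2-u_2|$. A \emph{diagonal ordering} sorts the vertices by $v_1+v_2$ or by $v_1-v_2$, in either direction, with ties broken arbitrarily. For an ordering by the sum, call a pair $u,v$ \emph{admissible} if
\begin{equation}\label{eq:adm}
(v_1-u_1)(v_2-u_2)\le 0 .
\end{equation}
For an ordering by the difference, reverse the inequality. Equal vertices and adjacent vertices are admissible in both cases.

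\begin{theorem}\label{th:grid}
Under any diagonal ordering of the grid, $\cov(w_u,w_v)=\rho^{d(u,v)}$ for every admissible pair $u,v$. In particular, $\var(w_v)=1$ for all $v$, and $\cov(w_u,w_v)=\rho$ whenever $u\sim v$.
\end{theorem}

The second sentence is Theorem~3 of \citet{dagar}. The stronger statement is easier to prove, because an admissible pair stays admissible when its later vertex is replaced by a directed neighbor. Exactly one such replacement shortens the distance, and any other lengthens it. Their relative weights $1$ and $\rho^2$ add up to the denominator $a_v$ in (\ref{eq:model}), on the boundary as well as in the interior.

\subsection{Averaging over orderings}\label{sec:of}

We return to an arbitrary graph. The order-free precision matrix is $Q=\frac1{k!}\sum_\pi Q_\pi$, where the sum runs over all orderings.

\begin{theorem}\label{th:free}
There are functions $f$ and $g$, not depending on the graph, such that
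\begin{align}
Q_{ii}&=1+\frac{n_i\rho^2}{2(1-\rho^2)}+\frac{\rho^2}{1-\rho^2}\sum_{v\sim i}f(\rho,n_v),\label{eq:diag}\\
Q_{ij}&=-\frac{\rho}{1-\rho^2}A_{ij}+\frac1{1-\rho^2}\sum_{v:\,v\sim i,\ v\sim j}g(\rho,n_v)\qquad(i\ne j).\label{eq:off}
\end{align}
For $n\ge1$ they satisfy
\begin{equation}\label{eq:fg}
f(\rho,n)=\frac1{n(n+1)}\sum_{r=1}^{n}\frac{r}{1+(r-1)\rho^2},
\qquad f(\rho,n)+(n-1)\,g(\rho,n)=\frac12 .
\end{equation}
\end{theorem}

The sum in (\ref{eq:off}) is empty unless $i$ and $j$ have a common neighbor. Such a neighbor has degree at least two, so $g(\rho,1)$ is never used and may be set to zero. Equations (\ref{eq:diag}) and (\ref{eq:off}) are Theorem~4 of \citet{dagar}, and (\ref{eq:fg}) gives the explicit expressions found in its proof. In that proof, the letter $f$ denotes the sum without the factor $1/\{n(n+1)\}$.

Like the original argument, ours averages the contribution of each vertex. The saving is that (\ref{eq:diag}) and (\ref{eq:off}) follow from symmetry before $f$ or $g$ is evaluated, and that $g$ never has to be evaluated as a sum. The second relation in (\ref{eq:fg}) just expresses that a given neighbor precedes a vertex half of the time.

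\section{Illustrations}\label{sec:ill}

Admissibility cannot be dropped from Theorem~\ref{th:grid}. On the $2\times2$ grid ordered by increasing sum, (\ref{eq:model}) gives $\cov(w_{(1,1)},w_{(2,2)})=2\rho^2/(1+\rho^2)$, which exceeds $\rho^2$ for $0<\rho<1$.

For Theorem~\ref{th:free}, first take a single edge. Here $f(\rho,1)=1/2$, so $Q$ has diagonal entries $1/(1-\rho^2)$ and off-diagonal entries $-\rho/(1-\rho^2)$. This is the precision matrix of two standardized variables with correlation $\rho$, as it should be. At interior vertices of paths and grids, (\ref{eq:fg}) yields
\[
g(\rho,2)=\frac{\rho^2}{3(1+\rho^2)},\qquad
g(\rho,4)=\frac16-\frac1{60}\sum_{r=1}^4\frac{r}{1+(r-1)\rho^2}.
\]
These agree with the values that \citet{dagar} use to compare $Q$ with $Q_\pi$ in the Frobenius norm.

\section{Discussion}\label{sec:disc}

Both proofs work by reading $a_v=1+(r_v-1)\rho^2$ as a sum over the directed neighbors of $v$, in which one distinguished neighbor has weight $1$ and each of the others has weight $\rho^2$. On the grid, the distinguished neighbor is the one closer to the other vertex of the pair. In the order-free model, it is any fixed neighbor that happens to precede $v$. Each time, this sum appears in a numerator and cancels the denominator. The cancellation removes the auxiliary variables and the four-term expansion from the first proof, and the enumeration of permutations from the second.

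Normality plays no part in either argument. The results hold for any uncorrelated errors with the variances in (\ref{eq:model}), if $Q_\pi$ is read as the inverse covariance matrix.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:grid}}

By reflecting one or both coordinates, we may assume that $v_1+v_2$ is non-decreasing along $\pi$. Admissibility is then (\ref{eq:adm}), and $N(v)$ consists of those of $(v_1-1,v_2)$ and $(v_1,v_2-1)$ that lie in the grid. We use induction along $\pi$. Fix $v$, and assume the formula for all admissible pairs of earlier vertices, equal or distinct.

Let $u$ precede $v$, with $u,v$ admissible, and put $d=d(u,v)$. Some coordinate of $v$ exceeds that of $u$. By symmetry, say $v_1>u_1$, so that $v_2\le u_2$ by (\ref{eq:adm}). Then $(v_1-1,v_2)$ lies in the grid at distance $d-1$ from $u$, while $(v_1,v_2-1)$, if present, is at distance $d+1$. Each has first coordinate at least $u_1$ and second coordinate at most $u_2$, and so forms an admissible pair with $u$. By (\ref{eq:model}) and the induction hypothesis,
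\[
\cov(w_u,w_v)=\frac{\rho}{a_v}\bigl\{\rho^{d-1}+(r_v-1)\rho^{d+1}\bigr\}=\rho^d .
\]
In particular, $\cov(w_p,w_v)=\rho$ for every $p\in N(v)$. Taking the covariance of (\ref{eq:model}) with $w_v$ now gives
\[
\var(w_v)=\frac{r_v\rho^2}{a_v}+\frac{1-\rho^2}{a_v}=1 .
\]
At the first vertex, where $r_v=0$, this last line needs no hypothesis and starts the induction. \qed

\subsection{Proof of Theorem \ref{th:free}}

Every edge is directed in exactly one way, so $\sum_v(e_vx_v^\top+x_ve_v^\top)=A$. Expanding (\ref{eq:prec}) therefore gives
\begin{equation}\label{eq:expand}
(1-\rho^2)\,Q_\pi=\diag(a_v)-\rho A+\rho^2\sum_v\frac{x_vx_v^\top}{a_v}.
\end{equation}
Choose $\pi$ uniformly at random, so that $Q=E(Q_\pi)$. At a vertex $v$ of degree $n\ge1$, both $x_v$ and $a_v$ are determined by the relative order of $v$ and its $n$ neighbors, which is uniform. Hence, for neighbors $i\ne j$ of $v$, the numbers
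\[
f(\rho,n)=E\Bigl(\frac{x_{vi}}{a_v}\Bigr),\qquad
g(\rho,n)=E\Bigl(\frac{\rho^2x_{vi}x_{vj}}{a_v}\Bigr)
\]
depend only on $\rho$ and $n$. Also $E(x_{vi})=1/2$, whence $E(a_v)=1-\rho^2+n_v\rho^2/2$. Since $x_{vi}^2=x_{vi}$ and $x_v$ vanishes off the neighbors of $v$, the expectation of (\ref{eq:expand}) is (\ref{eq:diag}) and (\ref{eq:off}).

For the explicit values, note that $v$ is equally likely to take each of the $n+1$ places in the relative order. Thus $r_v$ is uniform on $\{0,\ldots,n\}$, and $nf(\rho,n)=E(r_v/a_v)$ is the first relation in (\ref{eq:fg}). Finally, $a_v=1+\rho^2\sum_{j\ne i}x_{vj}$ whenever $x_{vi}=1$, so
\[
f(\rho,n)+(n-1)\,g(\rho,n)
=E\Biggl(x_{vi}\,\frac{1+\rho^2\sum_{j\ne i}x_{vj}}{a_v}\Biggr)
=E(x_{vi})=\frac12 ,
\]
which is the second. \qed

\end{document}
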